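\documentclass{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Ornstein-Uhlenbeck Processes Between the Observation Times]{Minimax Estimation of the Law of L\'evy Driven Ornstein-Uhlenbeck Processes Between the Observation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multivariate Ornstein-Uhlenbeck process with unknown drift and unknown driving L\'evy process is observed $n$ times at a fixed step $h$. We prove that its transition law at any horizon $t$ can be estimated at a polynomial rate, with no smoothness or activity assumption on the L\'evy measure. The minimax rate is $n^{-\theta/2+o(1)}$, where $\theta$ is given by a finite dimensional variational formula. For $t,h\le1$ and $t$ not a multiple of $h$, $\theta$ is of order $\min(1,t^{2k+1}/h)$, where $k$ is the degree of the minimal polynomial of the drift. Our estimator also attains the local minimax exponent at every model with smooth transition densities and enough moments. Polynomial rates persist when some coordinates are hidden, and they fail without mean reversion.
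\end{abstract}

\maketitle

\section{Introduction}
Let $A$ be a real $d\times d$ matrix whose eigenvalues have positive real parts, and let $L$ be a L\'evy process in $\R^d$ with finite variance. The Ornstein-Uhlenbeck (OU) process with drift $A$ and background driving L\'evy process (BDLP) $L$ is the stationary solution of
\begin{equation}\label{OU}
dY_s=-AY_s\,ds+dL_s .
\end{equation}
For $d=1$ and $A=\lambda$ this is the model of Barndorff-Nielsen and Shephard \cite{BNS}, whose time change we absorb into $L$.

We observe $Y_0,Y_h,\dots,Y_{nh}$ with $h$ fixed. For $d=1$, Spiliopoulos \cite{Sp} proved that $\lambda$ and the first two moments of $L_1$ can be estimated at rate $n^{-1/2}$ without specifying the law of $L$. To obtain prediction bands for the VIX he then had to choose a parametric BDLP. He proposed option pricing and a coupled two dimensional model as further questions.

Prediction bands and expected payoffs depend on the whole law of $Y_t$ given $Y_0$. If $t$ is a multiple of $h$, this law is obtained by iterating the one step law, and continuous time plays no role. A main reason for using a continuous time model is that it also makes statements about the other values of $t$. We determine how well these can be learned when the form of $L$ is unknown. With aliasing of the drift excluded, our results are the following.
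\begin{enumerate}
\item Over all nondegenerate models with a bounded second moment, the conditional distribution functions of the linear combinations $\ip{\xi}{Y_t}$ have minimax rate $n^{-\theta/2+o(1)}$, with an explicit $\theta=\theta(A,h,t)\in(0,1]$ (Theorem \ref{minimax}).
\item For small $h$, the exponent $\theta$ reaches $1$ off the grid only at horizons of order $h^{1/(2k+1)}$ (Proposition \ref{theta}). In particular the horizon $3h/2$ is then harder, by a power of $n$, than both $h$ and $2h$.
\item At every model with smooth transition densities and $d+2$ moments we find the local minimax rate in Kolmogorov distance, up to $n^{o(1)}$. One estimator attains all these rates (Theorem \ref{local}).
\item If only a linear image of $Y$ is observed, each of its finite dimensional laws is a H\"older continuous function of the law of $4d$ consecutive observations. Hence it can be estimated at a polynomial rate (Theorem \ref{hidden}).
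\end{enumerate}
Mean reversion is essential. For $A=0$, no estimator is uniformly better than $(\log n)^{-1/2}$ at any $t\notin h\N$, however large (Proposition \ref{levy}).

Section 2 contains the assumptions and the inequality behind the polynomial rates. The estimator is constructed in section 3 and shown to be optimal in section 4. Section 5 treats examples, section 6 treats partial observations, and section 7 lists what remains open.

We close with the nearest earlier work. Nonparametric inference for \eqref{OU} and related moving averages at a fixed step has concentrated on the L\'evy measure; see Jongbloed et al \cite{JMV}, Belomestny et al \cite{BPW} and Kurisu \cite{Ku}. That problem is ill posed. Already for L\'evy processes, Neumann and Rei\ss{} \cite{NR} showed that its rates are logarithmic when the characteristic function decays exponentially. Our question is closer to the estimation of convolution roots by Meister \cite{Me} and Duval and Kappus \cite{DK}. Section 4 of \cite{DK} treats the density of a L\'evy process at a time shorter than the step, with rates under prescribed decay of the characteristic function. An OU transition law is not a convolution power of the one step law. We use instead a product formula, which follows at once from operator self-decomposability \cite{SY}. To our knowledge, no polynomial rate uniform over general BDLPs was known for these laws, even for $d=1$.

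Several tools come from elsewhere. The smoothing of jumps by a nondegenerate drift was used by Bodnarchuk and Kulik \cite{BK} to study densities, and Lemma \ref{key} is in that spirit. Fitting a regression by making the residuals independent of the regressors goes back to Manski \cite{Ma}. Discarding small estimated denominators is Neumann's device \cite{Ne}. The use of weighted Plancherel bounds in lower bound proofs is standard; see \cite{NR}.

\section{Assumptions and Preliminary Results}
We write $\E e^{i\ip{u}{L_s}}=e^{-s\psi(u)}$, where
\[
\psi(u)=-i\ip{b}{u}+\tfrac12\ip{u}{\Sigma u}+\int\big(1-e^{i\ip{u}{x}}+i\ip{u}{x}\big)\nu(dx),
\]
and we put $T_s=e^{-sA^T}$. Given $Y_0=y$, the characteristic function of $Y_t$ is
\[
\Phi(y,u)=e^{i\ip{T_tu}{y}}\varphi_t(u),\qquad \varphi_t(u)=\exp\Big(-\int_0^t\psi(T_su)\,ds\Big),
\]
and the stationary law has characteristic function $\varphi_\infty$ (see \cite{SY}). The innovations $\varepsilon_j=Y_{jh}-e^{-hA}Y_{(j-1)h}$ are i.i.d. Their characteristic function is $\varphi:=\varphi_h=e^{-\Psi}$, where $\Psi=\int_0^h\psi\circ T_s\,ds$. We set $H=\Re\Psi$.

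Fix a compact set $\mathcal A$ of matrices with spectrum in $\{\Re z>0,\ |\Im z|<\pi/h\}$. The second restriction is the usual one that excludes aliasing; see \cite{SS}. Let $\mathcal P(M)$ be the set of pairs $(A,\psi)$ such that
\begin{equation}\label{class}
A\in\mathcal A,\qquad \E|L_1|^2\le M,\qquad \sup_{|v|\ge1}|\varphi(v)|\le 1-1/M .
\end{equation}
We show below that the last condition only expresses nondegeneracy. Unless stated otherwise, $c$ and $C$ are positive constants that depend on $\mathcal A,M,h,t$ and may change from line to line. Note that $\|T_s\|\le Ce^{-cs}$ on $\mathcal A$.

Our target is $F(y,\xi,x)=P(\ip{\xi}{Y_t}\le x\mid Y_0=y)$. For $\delta\in(0,1]$, let $\|f\|_{[\delta]}$ be the supremum of the averages of $|f|$ over subsets of $\R$ of Lebesgue measure $\delta$. Let $\|f\|_{[0]}=\sup|f|$. The loss is
\[
\rho_\delta(\hat F,F)=\sup_{|y|\le M,\ |\xi|=1}\|\hat F(y,\xi,\cdot)-F(y,\xi,\cdot)\|_{[\delta]} .
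\]
It increases as $\delta$ decreases, and $\rho_0$ is the Kolmogorov loss. For $\delta>0$ it bounds the error in the expectation of every monotone, $[0,1]$-valued, $1/\delta$-Lipschitz payoff. We shall allow $\delta$ to tend to zero faster than any power of $n$.

Adding exponents gives, for every $J\in\N$,
\begin{equation}\label{product}
\prod_{j=0}^{J-1}\frac{\varphi(T_{jh}u)}{\varphi(T_{t+jh}u)}=\frac{\varphi_t(u)}{\varphi_t(T_{Jh}u)} .
\end{equation}
The right side tends to $\varphi_t(u)$ as $J\to\infty$. This suggests the following quantities.

\begin{defi}\label{def}
Let $S=h\N_0\cup(t+h\N_0)$ if $t\notin h\N$, and $S=\{0,h,\dots,t-h\}$ otherwise. Put
\[
m(u)=\inf_{r\in S}|\varphi(T_ru)|,\quad r_n(u)=|\varphi_t(u)|\min\Big(1,\frac1{\sqrt n\,m(u)}\Big),\quad R_n=\sup_{u}r_n(u).
\]
Let $V_A$ be the set of functions $p(s)=\ip{T_su}{x}$ with $u,x\in\R^d$. We define $\theta=\theta(A,h,t)$ as the largest number in $[0,1]$ such that
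\begin{equation}\label{thetadef}
\int_0^t(1-\cos p(s))\,ds\ \ge\ \theta\int_r^{r+h}(1-\cos p(s))\,ds\qquad(p\in V_A,\ r\in S).
\end{equation}
\end{defi}

If $Q$ is the minimal polynomial of $-A$, then $V_A$ is the space of real solutions of $Q(d/ds)p=0$. Every solution occurs, as one sees by choosing an $x$ whose minimal polynomial is $Q$.

The next lemma says that a nonzero solution cannot stay close to a nonzero multiple of $2\pi$. This is where mean reversion enters.

\begin{lem}\label{key}
Let $Q$ range over a compact set of real monic polynomials of degree $k$ whose roots have negative real parts. Let $p$ be a real solution of $Q(d/ds)p=0$, and put $\|p\|=\max_{j<k}|p^{(j)}(0)|$. With constants depending only on the compact set, we have $\sup_{s\ge0}|p(s)|\le C\|p\|$ and
\[
\int_0^t(1-\cos p(s))\,ds\ge c\,t^{2k+1}\min(1,\|p\|^2),\qquad 0<t\le1 .
\]
\end{lem}
\begin{proof}
The first claim is the uniform stability of the equation. For the second, let $p\ne0$. Since $Q(0)$ is bounded away from zero, the equation expresses $p(0)$ through the higher derivatives. Thus $\|p\|\le C\|p'\|$.

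The function $g(s)=p'(ts)$ solves the equation with polynomial $t^kQ(x/t)$. These polynomials, together with $x^k$, form a compact set. By continuous dependence on coefficients and initial data, $\|g\|\le C\max_{[0,1]}|g|$ and $\max_{[0,1]}|g'|\le C\|g\|$. Hence $D:=\max_{[0,t]}|p'|\ge ct^{k-1}\|p\|$, and $D/2\le|p'|\le D$ on a subinterval of $[0,t]$ of length $ct$.

The function $p$ maps this subinterval monotonically onto an interval of length at least $ctD$. The integral of $1-\cos$ over any interval of length $l$ is at least $l-2|\sin(l/2)|\ge c\min(l,l^3)$. A change of variables gives the lower bound $ct\min(1,t^2D^2)$, which suffices.
\end{proof}

\begin{prop}\label{theta}
We have $\theta>0$. Moreover $\theta=1$ if $t\in h\N$, and also if $t$ is large enough in terms of $A$ and $h$. If $t,h\le1$ and $t\notin h\N$, then
\[
c\min(1,t^{2k+1}/h)\le\theta\le C\min(1,t^{2k+1}/h),
\]
where $k$ is the degree of the minimal polynomial of $A$, and $c,C$ depend only on $A$.
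\end{prop}
\begin{proof}
The integral on the right of \eqref{thetadef} is at most $Ch\min(1,\|p\|^2)$. Lemma \ref{key} therefore gives $\theta\ge\min(1,c\min(t,1)^{2k+1}/h)$.

If $r+h\le t$, then \eqref{thetadef} holds with $\theta=1$. This covers $t\in h\N$. If $r>t-h$, we apply the same bounds to $p(j+\cdot)$ for integers $0\le j<\lfloor t-h\rfloor$. They give $\int_j^{j+1}(1-\cos p)\ge (c/h)\int_r^{r+h}(1-\cos p)$. Summing over $j$ shows that $\theta=1$ for large $t$.

For the upper bound take $p(0)=2\pi$ and $p^{(j)}(0)=0$ for $1\le j<k$. Then $|p(s)-2\pi|\le Cs^k$ on $[0,1]$, so the left side of \eqref{thetadef} is at most $Ct^{2k+1}$. Since $\int_0^1(1-\cos p)\ge c$, the integral on the right is at least $ch$ for some $r\in h\N_0$.
\end{proof}

\begin{cor}\label{compare}
For every BDLP we have $|\varphi_t(u)|\le m(u)^\theta$ and $n^{-1/2}\le R_n\le n^{-\theta/2}$. Moreover, for $a\in\R$ and $s\ge0$,
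\begin{equation}\label{H}
H(aT_su)\le C(1+a^2)\log\frac1{|\varphi_t(u)|}.
\end{equation}
\end{cor}
\begin{proof}
If $\Sigma=0$, the first claim follows by integrating \eqref{thetadef} with respect to $\nu(dx)$. A Gaussian part $\Sigma=\sum x_jx_j^T$ is covered too, since $\frac12\ip{v}{\Sigma v}$ is the locally uniform limit of $\epsilon^{-2}\sum_j(1-\cos\epsilon\ip{v}{x_j})$ as $\epsilon\to0$. The bounds on $R_n$ follow from $r_n(0)=n^{-1/2}$ and $\min(1,x)\le x^\theta$.

For \eqref{H} we argue in the same way. We use $1-\cos ap\le C(1+a^2)\min(1,\|p\|^2)$ and Lemma \ref{key}, applied to the characteristic polynomials of $-A$, $A\in\mathcal A$.
\end{proof}

By \eqref{H}, $H(u)=0$ forces $\ip{u}{Y_0}$ to be constant, and $H(v)\ge cH(v/|v|)$ for $|v|\ge1$. So if $A\in\mathcal A$ and $Y_0$ is not confined to an affine hyperplane, the model belongs to $\mathcal P(M)$ for some $M$.

From now on we rescale time in all proofs so that $h=1$.

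\begin{lem}\label{lip}
The function $\sqrt H$ is subadditive, and for $|z|\le1$,
\[
|\Psi(v+z)-\Psi(v)|\le C|z|\big(1+\sqrt{H(v)}\big).
\]
\end{lem}
\begin{proof}
Let $\tilde\Sigma$ and $\tilde\nu$ be the Gaussian covariance and the L\'evy measure of $\varepsilon_1$. Then
\[
\Psi(v+z)-\Psi(v)-\Psi(z)=\ip{v}{\tilde\Sigma z}-\int(1-e^{i\ip{v}{x}})(1-e^{i\ip{z}{x}})\,\tilde\nu(dx).
\]
By the Cauchy-Schwarz inequality, the modulus of this is at most $2\sqrt{H(v)H(z)}$. Finally, $|\Psi(z)|\le C|z|$ and $H(z)\le C|z|^2$.
\end{proof}

\begin{lem}\label{matrix}
Let $h=1$, $s\ge0$ and $A,A'\in\mathcal A$, and let $T_s'$ correspond to $A'$. Then
\[
|(T'_s-T_s)u|\le C\max_{0\le j<d}|(T'_1-T_1)T_ju| .
\]
For $s\in\N$ the same holds with the maximum over $0\le j<s$. There are also real numbers $a_j(s)$, bounded by $C$, such that
\[
T_s=\sum_{j=1}^{2d}a_j(s)T_j\quad\text{and}\quad T'_s=\sum_{j=1}^{2d}a_j(s)T'_j .
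\]
\end{lem}
\begin{proof}
The spectra of the matrices $T_1$ lie in a compact subset of $\{|z|<1\}\setminus(-1,0]$. Fix a contour around this subset in the slit disc. With the principal power, $T_s=\frac1{2\pi i}\oint z^s(z-T_1)^{-1}dz$. Therefore
\[
T'_s-T_s=\frac1{2\pi i}\oint z^s(z-T'_1)^{-1}(T'_1-T_1)(z-T_1)^{-1}dz .
\]
By the Cayley-Hamilton theorem, $(z-T_1)^{-1}$ is a combination of $T_0,\dots,T_{d-1}$ with bounded coefficients. This gives the first claim. The second follows from $T'_s-T_s=\sum_{j<s}T'_{s-1-j}(T'_1-T_1)T_j$. For the third, apply the contour formula with $z^{s-1}$ and the Cayley-Hamilton theorem to $\mathrm{diag}(T_1,T_1')$. Then multiply by this matrix and take real parts.
\end{proof}

\section{Estimation of the Transition Law}
We describe the estimator for $h=1$. Choose $N\ge n\ge3$ and put
\[
\ell=\log N,\qquad J=\lceil\ell^2\rceil,\qquad\kappa=\ell^4/\sqrt n .
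\]
Define
\[
Z(v,w)=\frac1n\sum_{j=1}^ne^{i\ip{v}{Y_j}+i\ip{w}{Y_{j-1}}},\qquad g(w)=Z(0,w).
\]
Let $\hat A$ be a measurable minimizer over $A'\in\mathcal A$ of the continuous function
\begin{equation}\label{crit}
\sup_{|v|,|w|\le N^2}\big|Z(v,w-T'_1v)-Z(v,-T'_1v)\,g(w)\big| .
\end{equation}
Let $\hat T_s$ correspond to $\hat A$. Then $\hat\varphi(v)=Z(v,-\hat T_1v)$ is the empirical characteristic function of the residuals.

If $t\notin\N$, put $S^+=\{0,\dots,J-1\}$ and $S^-=t+S^+$. If $t\in\N$, put $S^+=S$ and $S^-=\emptyset$. With $S_J=S^+\cup S^-$ and $\hat m(u)=\min_{r\in S_J}|\hat\varphi(\hat T_ru)|$, we set
\[
\hat\Phi(y,u)=e^{i\ip{\hat T_tu}{y}}\,\frac{\prod_{r\in S^+}\hat\varphi(\hat T_ru)}{\prod_{r\in S^-}\hat\varphi(\hat T_ru)}\quad\text{if }\hat m(u)\ge\kappa,
\]
and $\hat\Phi(y,u)=0$ otherwise. Finally, $\hat F(y,\xi,x)$ is the projection onto $[0,1]$ of
\begin{equation}\label{Fhat}
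\frac12+\frac1\pi\int_0^{1/N}\frac{\sin\omega x}{\omega}\,d\omega-\frac1\pi\int_{1/N}^N\Im\big(e^{-i\omega x}\hat\Phi(y,\omega\xi)\big)\frac{d\omega}\omega .
\end{equation}

An error of order $n^{-1/2}$ in the drift would be too large at high frequencies. The next lemma shows that $\hat A$ is more accurate wherever $\varphi$ decays slowly.

\begin{lem}\label{drift}
Assume $\kappa\le1$ and $n\ge n_0(\mathcal A,M)$. For every model in $\mathcal P(M)$ there is an event of probability at least $1-C/n$ on which, for all $|v|\le N^{3/2}$,
\begin{equation}\label{ab}
|\hat\varphi(v)-\varphi(v)|+|\varphi(v)|\min\big(1,|(\hat T_1-T_1)v|\big)\le C\sqrt{\ell/n}.
\end{equation}
\end{lem}
\begin{proof}
Let $\eta=C_0\sqrt{\ell/n}$. We use the event on which $\frac1n\sum_j(|Y_{j-1}|+|\varepsilon_j|)\le C$ and
\begin{equation}\label{mart}
|Z(v,w-T_1v)-\varphi(v)g(w)|\le\eta\qquad\text{for }|v|,|w|\le N^3 .
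\end{equation}
The first condition fails with probability at most $C/n$. This follows from Chebyshev's inequality, because $\sum|Y_{j-1}|\le C(|Y_0|+\sum|\varepsilon_j|)$.

The expression in \eqref{mart} is the average of the bounded martingale differences $e^{i\ip{w}{Y_{j-1}}}(e^{i\ip{v}{\varepsilon_j}}-\varphi(v))$. Under the first condition it is $C$-Lipschitz in $(v,w)$. The Azuma-Hoeffding inequality on a net of mesh $1/N$ gives the stated probability if $C_0$ is large.

On this event $|g(w)|\le|Z(w,0)|+2/n\le|\varphi(w)|+\eta+2/n$ for $|w|\le N^2$. Since $\kappa\le1$ and $n$ is large, $\eta$ is small. Hence
\begin{equation}\label{g}
|g(w)|\le1-1/(2M)\qquad\text{for }1\le|w|\le N^2 .
\end{equation}
The criterion \eqref{crit} is at most $2\eta$ at $A$, and so also at $\hat A$. Put $z=(T_1-\hat T_1)v$. Then $|z|\le N^2-1$, and \eqref{mart} gives
\[
|\hat\varphi(v)-\varphi(v)g(z)|\le\eta,\qquad|\varphi(v)g(w+z)-\hat\varphi(v)g(w)|\le3\eta\quad(|w|\le N^2).
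\]
In particular $|\varphi(v)|\,(|g(w+z)|-|g(w)|)\le4\eta$. If $z\ne0$, let $j_0=\lceil1/|z|\rceil$ and sum over $w=-z,-2z,\dots,-j_0z$. We obtain
\[
|\varphi(v)|\,(1-|g(-j_0z)|)\le4j_0\eta .
\]
By \eqref{g}, this gives $|\varphi(v)|\min(1,|z|)\le C\eta$. Since $|g(z)-1|\le C\min(1,|z|)$, we also get $|\hat\varphi(v)-\varphi(v)|\le C\eta$.
\end{proof}

\begin{thm}\label{upper}
For every model in $\mathcal P(M)$ and every $\delta\in[0,1]$,
\[
\E\rho_\delta(\hat F,F)\le C(\log N)^5R_n+C\min\Big(\frac1{\sqrt{\delta N}},\ \sup_{|\xi|=1}\int_N^\infty|\varphi_t(\omega\xi)|\frac{d\omega}\omega\Big).
\]
In particular, for $\delta>0$ and $N=n/\delta$,
\[
\E\rho_\delta(\hat F,F)\le C\log^5(n/\delta)\,R_n\le C\log^5(n/\delta)\,n^{-\theta/2}.
\]
\end{thm}
\begin{proof}
The loss is at most $1$ and $R_n\ge n^{-1/2}$. So we may assume that $n$ is large, that $\kappa\le1$, and that \eqref{ab} holds. We claim that
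\begin{equation}\label{point}
|\hat\Phi(y,u)-\Phi(y,u)|\le C\ell^4r_n(u)\qquad(|u|\le N,\ |y|\le M).
\end{equation}
Put $m_J=\min_{r\in S_J}|\varphi(T_ru)|$, so that $m_J\ge m(u)$.

Suppose first that $m_J\ge\kappa/4$. We apply \eqref{ab} at the points $T_ru$ and then Lemma \ref{matrix}. This gives $|(\hat T_s-T_s)u|\le C\sqrt{\ell/n}/m_J$ for $s\in S_J\cup\{t\}$. Since $H(T_ru)\le\ell$, Lemma \ref{lip} and \eqref{ab} yield
\begin{equation}\label{rel}
\Big|\frac{\hat\varphi(\hat T_ru)}{\varphi(T_ru)}-1\Big|\le\frac{C\ell}{\sqrt n\,m_J}\le\frac C{\ell^3},\qquad r\in S_J .
\end{equation}

Now let $\hat m(u)\ge\kappa$. By \eqref{ab}, $|\varphi(\hat T_ru)|\ge\kappa/2$ for $r\in S_J$. We apply \eqref{ab} at the points $\hat T_ru$, and Lemma \ref{matrix} with the two matrices exchanged. This gives $|(\hat T_r-T_r)u|\le C\ell^{-7/2}$. By Lemma \ref{lip} we get $m_J\ge\kappa/4$, so \eqref{rel} holds. The estimator has at most $C\ell^2$ factors, and $\varphi_t(T_Ju)=1+O(1/N)$. By \eqref{product}, or directly if $t\in\N$,
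\[
|\hat\Phi(y,u)/\Phi(y,u)-1|\le C\ell^3/(\sqrt n\,m_J)\le C/\ell ,
\]
and \eqref{point} follows.

If $\hat m(u)<\kappa$, then \eqref{rel} forces $m_J<2\kappa$. The error is then $|\varphi_t(u)|\le2\ell^4r_n(u)$. This proves \eqref{point}.

At continuity points, the Gil-Pelaez inversion formula reads
\[
F(y,\xi,x)=\frac12-\frac1\pi\int_0^\infty\Im\big(e^{-i\omega x}\Phi(y,\omega\xi)\big)\frac{d\omega}\omega .
\]
Compare this with \eqref{Fhat}. The range $\omega<1/N$ contributes at most $C/N$, because $|\Phi(y,\omega\xi)-1|\le C\omega$. The range $[1/N,N]$ contributes at most $C\ell^5R_n$, by \eqref{point}. The contribution of $\omega>N$ is bounded pointwise by the integral in the statement. By Plancherel's theorem it also has $L^2(dx)$ norm at most $CN^{-1/2}$, and $\|f\|_{[\delta]}\le\delta^{-1/2}\|f\|_{L^2}$. Projecting onto $[0,1]$ does not increase the error.
\end{proof}

\section{Asymptotic Optimality of the Estimator}
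We now show that the dependence on the smallest factor in \eqref{product} cannot be avoided. For $\varrho\in(0,1]$, let $\mathcal N_\varrho(\psi)$ be the set of exponents
\[
\psi(u)+\int(1-e^{i\ip{u}{x}})\,\nu'(dx),\qquad \nu'\ge0,\quad\int(1+|x|^2)\,\nu'(dx)\le\varrho .
\]
Thus a small independent compound Poisson process is added to $L$. All infima below are over estimators that may use the true value of $A$.

\begin{prop}\label{two}
Let $t\notin h\N$, $q=d+2$, $n\ge8$ and $W\ge\log n$. Assume that
\[
|b|+\|\Sigma\|+\int(|x|^2+|x|^q)\,\nu(dx)\le W,\qquad|\varphi(v)|\le|v|^{-2q}\ \text{ for }|v|\ge n .
\]
Let $u\in\R^d$ and $r\in S$ satisfy $|u|\le W$ and $|T_ru|\ge1/W$. Then there are $\psi_\pm\in\mathcal N_\varrho(\psi)$ such that
\[
\inf_{\tilde F}\max_\pm\E_\pm\rho_1(\tilde F,F_\pm)\ge W^{-C}|\varphi_t(u)|\min\Big(1,\frac1{\sqrt n\,|\varphi(T_ru)|}\Big),
\]
and $\sup_{|v|\ge1}|\varphi^\pm(v)|\le1-c$. Here $c,C$ depend only on $A,h,t,\varrho$.
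\end{prop}
\begin{proof}
Since $W\ge2$, constants can be absorbed into powers of $W$.

\emph{Step 1: the perturbation.} Let $v_0=T_ru$. The assumptions give $r\le C\log W$ and $|u|\ge c/W$. The norm defined by $|v|_*^2=\int_0^\infty|T_sv|^2ds$ satisfies $|T_sv|_*\le e^{-cs}|v|_*$. Distinct points of $S$ are at least $\mathrm{dist}(t,\mathbb Z)$ apart. Hence $|T_{r'}u\pm v_0|\ge c/W$ for $r'\in S\setminus\{r\}$. Also $|\nabla\Psi(v)|\le CW(1+|v|)$.

We can therefore choose $\varsigma=W^{-C}$ so that the closed balls of radius $\varsigma$ about $\pm v_0$ have the following properties. They are disjoint, they lie in $\{|v|\ge1/(2W)\}$, they contain no $T_{r'}u$ with $r'\in S\setminus\{r\}$, and $|\varphi|\le2|\varphi(v_0)|$ on them.

Let $\chi\ge0$ be a fixed smooth even function, supported in the unit ball, with $\chi(0)=1$. Choose an integer $I\in(r,CW]$ so large that $|T_Iv|\ge1/(2W)$ implies $|v|\ge n$. Put
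\[
\beta(v)=\chi\Big(\frac{v-v_0}\varsigma\Big)+\chi\Big(\frac{v+v_0}\varsigma\Big),\qquad G=\sum_{j=0}^{I-1}\beta\circ T_j .
\]
This sum telescopes over one step but not over the horizon $t$:
\begin{equation}\label{tele}
G-G\circ T_1=\beta-\beta\circ T_I,\qquad|G(u)-G(T_tu)|=1 .
\end{equation}

Let $f$ be the real Schwartz function with $\int e^{i\ip{v}{x}}f(x)dx=\ip{A^Tv}{\nabla\beta(v)}$. Let $\mu$ be the sum of the images of $f(x)dx$ under the maps $e^{-jA}$, $0\le j<I$. Then $\mu(\R^d)=0$ and $\int(1+|x|^q)\,|\mu|(dx)\le W^C$. Its Fourier transform satisfies $\mathcal F\mu(T_sv)=-\frac d{ds}G(T_sv)$. We define $\psi_\pm$ by adding to $\psi$ the compound Poisson exponents with the nonnegative measures
\[
\nu_\pm=c_0(1+|x|)^{-2q}dx+a|\mu|\pm a\mu,\qquad a=W^{-C_1}\min\Big(1,\frac1{\sqrt n\,|\varphi(v_0)|}\Big).
\]
For $c_0=c_0(d,\varrho)$ small and $C_1$ large, $\psi_\pm\in\mathcal N_\varrho(\psi)$. The constants below do not depend on $C_1$. Let $\varphi^0_s$ correspond to omitting the term $\pm a\mu$. Then
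\begin{equation}\label{pm}
\varphi^\pm_s=\varphi^0_s\exp\big(\pm a(G-G\circ T_s)\big),\qquad e^{-2s}|\varphi_s|\le|\varphi_s^0|\le|\varphi_s| .
\end{equation}

\emph{Step 2: the samples are close.} Let $P_\pm$ be the two laws of $\varepsilon_1$. The first term of $\nu_\pm$ contributes to $\varepsilon_1$ an independent compound Poisson summand, with intensity at most $1$ and L\'evy density at least $c(1+|x|)^{-2q}$. This gives $\sup_{|v|\ge1}|\varphi^\pm(v)|\le1-c$. The rest of $\varepsilon_1$ has modulus at most $CW$ with probability at least $1/2$. On considering the event of exactly one such jump, we find
\[
P_\pm(dx)\ge W^{-C}(1+|x|)^{-2q}dx .
\]

By \eqref{tele} and \eqref{pm}, $P_+-P_-$ has the compactly supported Fourier transform $2\varphi^0_1\sinh(a(\beta-\beta\circ T_I))$. So it has a density $\Delta$. The derivatives of $\varphi_1^0$ of order at most $q$ are bounded by $W^C(1+|v|)^q|\varphi(v)|$, because the L\'evy measures involved have moments of orders $2,\dots,q$ at most $W^C$. The $\sinh$ factor and its derivatives of order at most $q$ are bounded by $aW^C$. They vanish outside the union of the two balls and $\{|v|\ge n\}$. By Plancherel's theorem,
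\[
\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le W^C\int\Delta(x)^2(1+|x|)^{2q}dx\le W^Ca^2\Big(|\varphi(v_0)|^2+\frac1n\Big).
\]
The right side is at most $2W^{C-2C_1}/n$.

The stationary laws satisfy $\varphi^+_\infty=\varphi^-_\infty e^{2aG}$, and $G$ is the Fourier transform of a function of $L^1$ norm at most $CI$. Their total variation distance is thus at most $e^{CaI}-1$. Under both hypotheses, the sample is the same function of the independent variables $Y_0,\varepsilon_1,\dots,\varepsilon_n$. For $C_1$ large, the two laws of the sample are therefore within $1/2$ in total variation.

\emph{Step 3: the targets are separated.} Take $y=0$, $\omega_0=|u|$ and $\xi=u/|u|$. Put
\[
D(\omega)=\frac{\varphi^+_t(\omega\xi)-\varphi^-_t(\omega\xi)}\omega=-i\int e^{i\omega x}(F_+-F_-)(0,\xi,x)\,dx .
\]
By \eqref{pm}, $D(\omega)=2\omega^{-1}\varphi_t^0(\omega\xi)\sinh\big(a(G-G\circ T_t)(\omega\xi)\big)$. So \eqref{tele} gives $|D(\omega_0)|\ge W^{-C}a|\varphi_t(u)|$. The gradients of $\log\varphi^0_t$ and $G-G\circ T_t$ are at most $W^C$ within distance $1$ of $u$. Hence $|D(\omega)/D(\omega_0)-1|\le1/2$ for $|\omega-\omega_0|\le\varsigma'$, where $\varsigma'=W^{-C}$.

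Integrate $D$ against $\chi_1((\omega-\omega_0)/\varsigma')$, where $\chi_1$ is a one dimensional version of $\chi$. We obtain a function $\zeta$ with $\|\zeta\|_{L^1}+\|\zeta\|_{L^\infty}\le C$ and
\[
\Big|\int(F_+-F_-)(0,\xi,x)\,\zeta(x)\,dx\Big|\ge W^{-C}a|\varphi_t(u)| .
\]
For any function $f_0$, the set $\{|f_0|>\|f_0\|_{[1]}\}$ has measure at most $1$. Therefore $|\int f_0\zeta|\le\|f_0\|_{[1]}(\|\zeta\|_{L^1}+\|\zeta\|_{L^\infty})$. It follows that $\rho_1(F_+,F_-)\ge W^{-C}a|\varphi_t(u)|$. By Step 2 and the triangle inequality, the two risks of any estimator sum to at least $\frac12\rho_1(F_+,F_-)$.
\end{proof}

\begin{thm}\label{minimax}
Let $A\in\mathcal A$, $t>0$ and $M\ge M_0(A,h,t)$. Let $\delta_n\in(0,1]$ satisfy $\log(1/\delta_n)\le n^{o(1)}$. Then
\[
\inf_{\tilde F}\ \sup_{\psi:\,(A,\psi)\in\mathcal P(M)}\E\rho_{\delta_n}(\tilde F,F)=n^{-\theta(A,h,t)/2+o(1)} .
\]
The estimator $\hat F$ with $N=n/\delta_n$ attains this rate without knowing $A$, $\psi$ or $M$.
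\end{thm}
\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound we may take $\delta_n=1$.

If $\theta=1$, let $L$ be a standard Brownian motion with drift $0$ or $b$, where $|b|=c/\sqrt n$. The two Gaussian laws of the sample are within $1/2$ in total variation when $c$ is small. The transition laws are translates of a fixed nondegenerate Gaussian law by $0$ and by $A^{-1}(\mathrm{Id}-e^{-tA})b$. The risk is thus at least $c/\sqrt n$.

If $\theta<1$, then $t\notin\N$. Fix $\epsilon\in(0,1-\theta)$. By the definition of $\theta$, there are $r\in S$ and $p(s)=\ip{T_su_1}{x_1}$, with $|x_1|=1$, such that
\[
\int_0^t(1-\cos p)<(\theta+\epsilon)I_0,\qquad I_0=\int_r^{r+1}(1-\cos p).
\]
Put $\Lambda=(\log n)/(2I_0)$ and $u=\sqrt\Lambda\,u_1$. Consider the L\'evy exponent
\[
\psi(v)=\Lambda\big(1-\cos(\ip{v}{x_1}/\sqrt\Lambda)\big)+|v|^2/\Lambda .
\]
Then $|\varphi(T_ru)|\le n^{-1/2}$ and $|\varphi_t(u)|\ge c_\epsilon n^{-(\theta+\epsilon)/2}$. For large $n$ we have $\E|L_1|^2\le1+2d$, and Proposition \ref{two} applies with $W=\log n$ and $\varrho=1$. Its two models lie in $\mathcal P(M_0)$, with $M_0$ independent of $\epsilon$. So the minimax risk is at least $c_\epsilon(\log n)^{-C}n^{-(\theta+\epsilon)/2}$. Since $\epsilon$ is arbitrary, the theorem follows.
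\end{proof}

\begin{thm}\label{local}
Let $A\in\mathcal A$ and $t\notin h\N$. Assume that $\E|L_1|^{d+2}<\infty$ and that $\varphi$ decays faster than every power. Let $R_n$ be computed at $(A,\psi)$. Then, for all $\varrho\in(0,1]$ and $\delta\in[0,1]$,
\[
\inf_{\tilde F}\ \sup_{\psi'\in\mathcal N_\varrho(\psi)}\E_{\psi'}\rho_\delta(\tilde F,F_{\psi'})=R_n\,n^{o(1)} .
\]
The estimator $\hat F$ with $N=n$ attains this rate at every such model.
\end{thm}
\begin{proof}
Since $\sqrt H$ is subadditive and tends to infinity, $H$ vanishes only at $0$. So the neighborhood lies in one class $\mathcal P(M')$. Within it, $|\varphi_t|$ and $m$ change by bounded factors, and hence so does $R_n$. By Corollary \ref{compare}, $|\varphi_t|\le|\varphi|^\theta$ decays faster than every power. The upper bound now follows from Theorem \ref{upper}.

For the lower bound, choose $u=u_n$ with $r_n(u)\ge R_n/2$. Then $|\varphi_t(u)|\ge n^{-1/2}/2$, so $|u|\le n^{o(1)}$. If $m(u)<1/2$, the infimum defining $m(u)$ is attained at some $r$, and $|T_ru|$ is bounded away from zero. Proposition \ref{two}, with $W=|u|+\log n$ and $n$ large, gives the result. If $m(u)\ge1/2$, then $R_n\le4n^{-1/2}$. In that case we apply the proposition with $r=0$ and a fixed unit vector.
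\end{proof}

\section{Modeling Examples}
In this section $d=1$ and $A=\lambda$. The two models fitted in \cite{Sp} behave very differently between the observation times.

\subsection{Gamma OU model}
Here the BDLP is compound Poisson, so $|\varphi|\ge e^{-2h\nu(\R)}$ and $R_n=O(n^{-1/2})$. For $\delta>0$, Theorem \ref{upper} gives the rate $n^{-1/2}\log^5(n/\delta)$ at every horizon.

\subsection{Inverse Gaussian OU model}
We begin with a general formula.

\begin{cor}\label{rv}
Assume that $\E|L_1|^3<\infty$ and that $\Re\psi$ is regularly varying at infinity with index $\alpha\in(0,2]$. For $t\notin h\N$, the local minimax rate in Kolmogorov distance is $n^{-\min(1,\vartheta)/2+o(1)}$, where
\[
\vartheta=\frac{1-e^{-\alpha\lambda t}}{1-e^{-\alpha\lambda h}} .
\]
\end{cor}
\begin{proof}
The uniform convergence theorem for regularly varying functions gives
\[
-\log|\varphi_s(u)|\sim\Re\psi(u)\,\frac{1-e^{-\alpha\lambda s}}{\alpha\lambda},\qquad|u|\to\infty .
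\]
A locally bounded, regularly varying function of positive index is asymptotic to its running supremum \cite[Theorem 1.5.3]{BGT}. Hence $-\log m(u)\sim H(u)$, and $|\varphi_t(u)|=m(u)^{\vartheta+o(1)}$. This gives $R_n\le n^{-\min(1,\vartheta)/2+o(1)}$. For the reverse inequality, evaluate $r_n$ at $0$ and at a point where $|\varphi|=n^{-1/2}$. Now apply Theorem \ref{local}.
\end{proof}

If $Y_0\sim\mathrm{IG}(a,b)$, then $\psi(u)=-i\lambda au/\sqrt{b^2-2iu}$, so $\alpha=1/2$. Take daily data and the value $\lambda=0.1767$ fitted to the VIX in \cite{Sp}. The local minimax rate for the half-day law is then about $n^{-0.26}$. The law at one and a half days has rate $n^{-1/2+o(1)}$.

\subsection{No mean reversion}

\begin{prop}\label{levy}
Let $A=0$, $Y_0=0$ and $t\notin h\N$. Consider the BDLPs satisfying the last two conditions of \eqref{class}, with $M$ large. For large $n$, their minimax risk in $\rho_1$ is at least $c(\log n)^{-1/2}$.
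\end{prop}
\begin{proof}
Let $f$ be real, smooth, odd and $2\pi$-periodic, with $f(v)=v$ for $|v|\le\pi/2$. Write $if(v)=\sum_j\mu_je^{ijv}$. The coefficients are real, odd and rapidly decreasing, and they define a signed measure $\mu$ on $\mathbb Z$. Put $\Lambda=3\log n$ and $\sigma=\Lambda^{-1/2}$. Let $\nu_0$ be $|\mu|$ plus masses $\Lambda/2$ at $\pm1$. Let $X^-$ be compound Poisson with L\'evy measure $\nu_0$. Let $X^+_s+s$ be compound Poisson with L\'evy measure $\nu_0+\mu$.

Both $X_1^\pm$ are integer valued, with second moments at most $C\Lambda$. The ratio of their characteristic functions is $e^{i(f(v)-v)}$. So these functions agree for $|v|\le\pi/2$, and they have modulus at most $n^{-3}$ on the rest of $[-\pi,\pi]$. The point masses thus differ by at most $2n^{-3}$. Splitting the sum over $j$ at $|j|=n$ shows that the total variation distance is $O(\Lambda/n^2)$.

Take $L^\pm=\sigma X^\pm+L'$, where $L'$ is an independent compound Poisson process of rate $1$ with standard normal jumps. These BDLPs belong to the class, and the total variation distance between the two laws of the sample tends to zero.

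The distribution function $F_\pm$ of $L^\pm_t$ is $e^{-t}$ times that of $\sigma X_t^\pm$, plus a $1$-Lipschitz function. Now $X_t^-\in\mathbb Z$, whereas $X_t^+\in\mathbb Z-t$. Let $p_j=P(X^-_t=j)$. By Chebyshev's inequality, the indices with $|j|\le C/\sigma$ and $p_j\ge c\sigma$ carry mass at least $1/2$. For each of them, $F_+-F_-$ has a jump of size $e^{-t}p_j$ at $\sigma j$. Hence $|F_+-F_-|\ge e^{-t}p_j/4$ on an adjacent interval of length $c'\sigma$, and these intervals are disjoint. Thus $\int_{|x|\le C}|F_+-F_-|\ge c\sigma$, so $\rho_1(F_+,F_-)\ge c\sigma$. The two point argument completes the proof.
\end{proof}

\section{Partially Observed Models}
Suppose now that only $X=BY$ is sampled, where $B$ is an unknown $d'\times d$ matrix. This covers a coupled model of log price and volatility in which the volatility is hidden. It also covers sums of OU processes and causal CARMA processes \cite{SS}.

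Let $\mathcal Q(M)$ consist of all $(A,B,\psi)$ with $A\in\mathcal A$, $\|B\|\le M$ and $\E|L_1|^2\le M$. We assume neither nondegeneracy nor identifiability of the parameters. Fix times $\tau=(t_1<\dots<t_k)$. Let $\mu_\tau$ be the law of $(X_{t_1},\dots,X_{t_k})$, and let $\mu_*$ be the law of $(X_h,\dots,X_{4dh})$. We write $\mathcal W$ for the Wasserstein distance of order one.

\begin{thm}\label{hidden}
There are $C,\gamma>0$, depending only on $\mathcal A,M,h,\tau,d'$, such that any two models in $\mathcal Q(M)$ satisfy
\[
\mathcal W(\mu_\tau,\mu'_\tau)\le C\,\mathcal W(\mu_*,\mu'_*)^\gamma .
\]
Moreover, there is an estimator $\hat\mu_\tau$, based on $X_0,X_h,\dots,X_{nh}$, with
\[
\sup_{\mathcal Q(M)}\E\,\mathcal W(\hat\mu_\tau,\mu_\tau)\le Cn^{-\gamma}.
\]
\end{thm}
\begin{proof}
Let $D=2d$, and extend the stationary processes to negative times. We derive one product formula that is valid for both models.

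\emph{Step 1: reduction to the grid.} Let $\Phi_\tau$ be the characteristic function of $\mu_\tau$, and fix $w=(w_1,\dots,w_k)$. Put
\[
v_l=\sum_{j>l}T_{t_j-t_l}B^Tw_j,\qquad u_l=v_l+B^Tw_l,\qquad K=\int_0^\infty\psi\circ T_s\,ds .
\]
Then $v_k=0$ and $v_{l-1}=T_{t_l-t_{l-1}}u_l$. The Markov property gives
\begin{equation}\label{fdd}
\Phi_\tau(w)=\varphi_\infty(u_1)\prod_{l=2}^k\varphi_{t_l-t_{l-1}}(u_l)=\prod_{l=1}^ke^{K(v_l)-K(u_l)} .
\end{equation}
Let $\Gamma$ be the characteristic function of $(X_0,\dots,X_D)$. With the coefficients of Lemma \ref{matrix}, put $z^l_j=\sum_{l'>l}a_j(t_{l'}-t_l)w_{l'}$. Then $v_l=\sum_{j=1}^DT_jB^Tz^l_j$ in both models. Applying \eqref{fdd} to $\Gamma$, we obtain
\begin{equation}\label{grid}
\Phi_\tau(w)=\prod_{l=1}^k\frac{\Gamma(w_l,z^l_1,\dots,z^l_D)}{\Gamma(0,z^l_1,\dots,z^l_D)} .
\end{equation}

\emph{Step 2: removal of the past.} The factors in \eqref{grid} involve the stationary law and can be too small, so we factor them further. Let $\sum_{s=0}^Db_sx^s$ be the product of the characteristic polynomials of $T_1$ and $T_1'$. Put $U_j=\sum_sb_sX_{j+s}$. By the Cayley-Hamilton theorem, $U_j=\sum_{s=1}^DB\,q_s(e^{-A})\varepsilon_{j+s}$, where the $q_s$ are real polynomials of degree less than $D$ with bounded coefficients. So for finitely supported $(y_j)$,
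\begin{equation}\label{MA}
\E\exp\Big(i\sum_j\ip{y_j}{U_j}\Big)=\exp\Big(-\sum_j\Psi\Big(\sum_{s=1}^Dq_s(T_1)B^Ty_{j-s}\Big)\Big).
\end{equation}
Let $\Theta$ be the characteristic function of $(U_1,\dots,U_D)$. Each term on the right of \eqref{MA} involves only $D$ consecutive $y_j$. Start from the zero sequence and insert the $y_j$ one at a time, in decreasing order of $j$. This shows that \eqref{MA} equals
\begin{equation}\label{window}
\prod_j\frac{\Theta(y_j,y_{j+1},\dots,y_{j+D-1})}{\Theta(0,y_{j+1},\dots,y_{j+D-1})} .
\end{equation}

The roots of $\sum b_sx^s$ lie in a fixed compact subset of the open unit disc. Hence $X_j=\sum_{s\ge0}\alpha_sU_{j-D-s}$ in $L^2$, with real coefficients $|\alpha_s|\le Ce^{-cs}$. We substitute this in \eqref{grid}, apply \eqref{window}, and pass to the limit. The result is
\begin{equation}\label{common}
\Phi_\tau(w)=\prod_{j\ge0}\prod_{l=1}^{4k}\Theta(\zeta_{jl})^{\pm1}.
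\end{equation}
Each of the $D$ blocks of $\zeta_{jl}$ is a linear combination of $w_1,\dots,w_k$ with real scalar coefficients bounded by $Ce^{-cj}$. The points $\zeta_{jl}$ and the signs are the same for both models.

\emph{Step 3: the factors are not too small.} By \eqref{H} and the first equality in \eqref{fdd}, $H(aT_su_l)\le C\log(1/|\Phi_\tau(w)|)$ for bounded $a$ and all $s\ge0$. We have $B^Tw_k=u_k$ and $B^Tw_l=u_l-T_{t_{l+1}-t_l}u_{l+1}$ for $l<k$. The formula \eqref{MA} for $\Theta(\zeta_{jl})$ has boundedly many nonzero terms. In each of them, the argument of $\Psi$ is thus a sum of boundedly many vectors $aT_su_{l'}$ with $a$ bounded. Since $\sqrt H$ is subadditive, we obtain, in each model,
\[
|\Theta(\zeta_{jl})|\ge|\Phi_\tau(w)|^{C_1}.
\]

\emph{Step 4: stability.} Let $\mathcal W(\mu_*,\mu_*')\le\epsilon$. Since $\mathcal W(\mu_\tau,\mu_\tau')$ is bounded, we may assume that $\epsilon>0$ is small. Let $|w|\le\epsilon^{-1/2}$. The vector $(U_1,\dots,U_D)$ is the same linear function of $(X_1,\dots,X_{2D})$ in both models. Hence $|\Theta(\zeta_{jl})-\Theta'(\zeta_{jl})|\le C\epsilon^{1/2}$.

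Suppose that $|\Phi_\tau(w)|$ or $|\Phi'_\tau(w)|$ exceeds $\epsilon^{1/(4C_1)}$. By Step 3, $\Theta'(\zeta_{jl})/\Theta(\zeta_{jl})=1+O(\epsilon^{1/4})$. The factors of \eqref{common} with $j\ge C\log(1/\epsilon)$ contribute $1+O(\epsilon)$ in total, because $|\Theta(\zeta)-1|\le C|\zeta|$. So $\Phi'_\tau(w)/\Phi_\tau(w)=1+O(\epsilon^{1/4}\log(1/\epsilon))$. In all cases, therefore, there is a $\gamma_1>0$ with
\begin{equation}\label{cf}
|\Phi_\tau(w)-\Phi'_\tau(w)|\le C\epsilon^{\gamma_1}\qquad(|w|\le\epsilon^{-1/2}).
\end{equation}

For probability measures $\mu,\mu'$ on $\R^p$ and $V\ge1$, we have
\begin{equation}\label{smooth}
\mathcal W(\mu,\mu')\le\frac CV\int(1+|x|^2)\,d(\mu+\mu')+CV^{p+1}\int_{|z|\le V}|\mathcal F\mu-\mathcal F\mu'|\,dz .
\end{equation}
To see this, take a $1$-Lipschitz function vanishing at $0$ and cut it off linearly between the radii $V$ and $2V$. This changes it by at most $|x|^2/V$. The new function is $3$-Lipschitz and has $L^1$ norm at most $CV^{p+1}$. Convolve it with a Schwartz kernel at scale $1/V$ whose Fourier transform is supported in $\{|z|\le V\}$. This changes it by at most $C/V$. Parseval's identity then gives \eqref{smooth}. The stability inequality follows from \eqref{cf} and \eqref{smooth}, with $V$ a small power of $1/\epsilon$.

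\emph{Step 5: estimation.} We may assume $n\ge8d$. Let $\mu_n$ be the empirical law of the observed blocks $\mathbf X_j=(X_{j+1},\dots,X_{j+4d})$. For $j\ge4d$, the block $\mathbf X_j$ is within $Ce^{-cj}$ in $L^1$ of a vector independent of $\mathbf X_0$. Hence the covariance of $e^{i\ip{z}{\mathbf X_0}}$ and $e^{i\ip{z}{\mathbf X_j}}$ is at most $C|z|e^{-cj}$ in modulus. It follows that $\E|\mathcal F\mu_n(z)-\mathcal F\mu_*(z)|^2\le C(1+|z|)/n$. By \eqref{smooth}, $\E\,\mathcal W(\mu_n,\mu_*)\le Cn^{-\gamma_2}$ for some $\gamma_2>0$.

Fix a sequence of models in $\mathcal Q(M)$ whose laws $\mu_*$ are $\mathcal W$-dense among all such laws. Select the first one whose distance from $\mu_n$ is within $1/n$ of the infimum. Let $\hat\mu_*$ and $\hat\mu_\tau$ be its laws. Then $\mathcal W(\hat\mu_*,\mu_*)\le2\mathcal W(\mu_n,\mu_*)+1/n$. The stability inequality and Jensen's inequality complete the proof, after decreasing $\gamma$.
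\end{proof}

\section{Discussion And Future Work}
Observations at a fixed step determine the transition laws of a L\'evy driven OU process to polynomial accuracy, with no restriction on the form of the BDLP. We have found the worst case exponent, and the local exponent at smooth models.

Three questions remain. Our upper and lower bounds differ by factors $n^{o(1)}$. The uniform result allows $\delta$ as small as $\exp(-n^{o(1)})$, but it does not include $\delta=0$. Finally, we have not determined the best exponent in Theorem \ref{hidden}. With hidden coordinates there are many product formulas for the same law, and the best exponent would have to take all of them into account.

\end{document}
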